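# Mean-Field Bayesian Neural Networks Suppress Complex Concepts by a Cube-Root Law, and Correlated Ones by a Fourth-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Ren et al. (2023) argued that mean-field Bayesian neural networks (BNNs) avoid interactive concepts of high order, and their analysis points to a strength that decays exponentially with the order. We determine how much decay weight uncertainty actually enforces. Consider BNNs of any width and depth on $n$ binary variables, with KL divergence $O(n)$ from the standard Gaussian prior. We prove that the largest strength with which a mean-field BNN can encode a concept of order $k$, up to a fixed relative residual, is $\exp(-\Theta(k^{1/3}))$. For Gaussian weights with arbitrary covariance it is $\exp(-\Theta(k^{1/4}))$, and a diagonal-plus-rank-one covariance attains this. Both laws hold once $n$ exceeds a constant multiple of $k$, and we also determine their dependence on the residual.

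## 1. Introduction

A variational BNN learns a distribution over its weights and pays for that distribution's KL divergence from a prior (Blundell et al., 2015). Ren et al. (2023) asked which inference patterns the resulting weight uncertainty suppresses. They described patterns by *interactive concepts*. A concept $S$ adds an effect $U$ to the output when none of the variables in $S$ is masked, and adds nothing otherwise. Its *order* is $k=|S|$.

**The case for exponential decay.** Ren et al. first replace the BNN by a deterministic network with perturbed inputs, a step supported by experiments. They then show that the variance of a concept's Taylor terms grows exponentially with $k$. Finally, assuming that different concepts are activated independently, they find that the learned strength is proportional to a mean-to-variance ratio. This suggests $|U|\le e^{-ck}$, but does not establish a rate for the BNN itself.

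**The optimal rates are stretched exponentials.** We analyze the BNN directly. Suppose that its KL divergence is $O(n)$, and that one concept explains its predictions on all masked samples up to a residual $\varepsilon|U|$. Write $\lambda=\log(1/\varepsilon)$. For $n\ge 2k\lambda^2$, the largest possible strength over all architectures is as follows.

| Weight distribution | Largest strength | Range |
|---|---|---|
| Mean-field Gaussian | $\exp(-\Theta((k\lambda^2)^{1/3}))$ | $\lambda\le k$ |
| Arbitrary Gaussian | $\exp(-\Theta((k\lambda^2)^{1/4}))$ | $\lambda\le\sqrt k$ |

The proof has three steps. First, we find a small cube of masked samples on which the BNN is very close to a polynomial of low degree. Second, an AND relationship has no such approximation, so its strength must be small. Third, we construct ReLU BNNs that attain both bounds.

**What this says about the original claim.** Mean-field BNNs do avoid complex concepts in this regime, and the proof needs neither a surrogate model nor an independence assumption. However, the exponent $1/3$ cannot be improved. Exponential decay is forced only when the residual is exponentially small too.

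**Depth does not replace correlation.** A single shared Gaussian factor lets a BNN encode a concept more strongly than any mean-field BNN with KL divergence $O(n)$, however wide or deep. Further correlations do not change the exponent again.

Related work and the origins of our tools are discussed in Appendices A and B.

## 2. BNNs suppress complex concepts at a stretched-exponential rate

We consider binary classifiers that see their input $x\in\mathbb R^n$ only through a fully connected first layer $z=W^{(1)}x+b^{(1)}\in\mathbb R^m$. The class probability $p(1\mid x,W)\in[0,1]$ may be any measurable function of $z$ and finitely many further parameters. Thus width, depth and activations are unrestricted.

The vector $W$ of all weights and biases has distribution $q=\mathcal N(\mu,\Sigma)$. The BNN is *mean-field* if $\Sigma$ is diagonal. Its prediction and its divergence from the prior are

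$$
v(x)=\mathbb E_{W\sim q}\,p(1\mid x,W),\qquad
\mathrm{KL}[q\,\|\,\mathcal N(0,I)]=\tfrac12\big(\|\mu\|^2+\operatorname{tr}\psi(\Sigma)\big), \tag{1}
$$

where $\psi(s)=s-1-\log s$. We say that the BNN has **budget** $\kappa\ge1$ if this divergence is at most $\kappa n$.

The variational objective is the divergence plus a nonnegative classification loss. So a BNN has budget $\kappa$ whenever its objective is at most $\kappa n$. For example, train a ReLU classifier with fixed hidden layers and a sigmoid output on $O(n)$ samples from $[0,1]^n$. Keeping the prior, but with last-layer variances $1/n$, already gives objective $O(n)$. Every optimum therefore has bounded budget.

### 2.1. Preliminaries: concepts up to a residual

Let $N=\{1,\dots,n\}$. We take the sample $(1,\dots,1)$ and mask variables to the reference value $0$. The masked sample $x_T$ is then the indicator vector of $T\subseteq N$. The Harsanyi dividends

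$$
I(S)=\sum_{T\subseteq S}(-1)^{|S|-|T|}v(x_T)
$$

satisfy $v(x_T)=\sum_{S\subseteq T}I(S)$. An explanation by concepts keeps a few terms and allows a small residual on each masked sample (Ren et al., 2023, Eq. (5)).

**Definition 2.1.** Let $0<\varepsilon\le1/6$. A BNN *encodes $S$ with strength $|U|$ and tolerance $\varepsilon$* if, for some $b\in\mathbb R$,

$$
\big|v(x_T)-b-U\cdot\mathbf 1[S\subseteq T]\big|\le\varepsilon|U|\qquad\text{for all }T\subseteq N. \tag{2}
$$

Thus $U$ is the dividend of $S$ after the outputs are corrected by at most $\varepsilon|U|$. Such corrections are used in practice because raw dividends amplify output errors exponentially. Chen et al. (2024), for instance, allow corrections up to $0.02\,|v(x_N)-v(x_\emptyset)|$.

One may use the log-odds of $v$ as the score instead. If the log-odds stay in a fixed bounded interval and $\varepsilon$ is small, this changes $U$ and $\varepsilon$ only by constant factors, because the sigmoid is bi-Lipschitz there.

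Throughout, $k=|S|$ and $\lambda=\log(1/\varepsilon)$. In this section and its proofs, $c$, $C$ and $k_0$ are positive constants that depend only on $\kappa$ and may change from line to line.

### 2.2. Approximating weight uncertainty by polynomials of low degree

We compare masked samples with equal numbers of unmasked variables. This keeps fixed the first-layer noise that is inherited from the prior.

Given $T$ and distinct variables $i_1,\dots,i_r\in T$ and $j_1,\dots,j_r\notin T$, define the **swap cube**

$$
x(y)=x_T+\sum_{l=1}^r y_l\,(e_{j_l}-e_{i_l}),\qquad y\in\{0,1\}^r .
$$

Setting $y_l=1$ masks $i_l$ and unmasks $j_l$. To control $v$ on this cube, we use an estimate that does not depend on the dimension.

**Lemma 2.2** (Proof in Appendix C.1). *Let $f$ be a measurable function from a Euclidean space to $[0,1]$, and let $\Phi(a,H)=\mathbb E_{Z\sim\mathcal N(a,I+H)}f(Z)$. Let $\Phi_D$ be the Taylor polynomial of $\Phi$ of total degree $D$ at $(0,0)$. For symmetric $H$ with $\|H\|_F\le1/8$,*

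$$
|\Phi(a,H)-\Phi_D(a,H)|\le4^{-D}\exp(16\|a\|^2).
$$

**Lemma 2.3** (Proof in Appendix C.2). *Consider a mean-field BNN with budget $\kappa$, and let $k\le n$. There is a set of at most $k/4$ variables, called costly, with the following property. Take any swap cube with $|T|\ge n/2$ and $r\le ck$ that swaps no costly variable. For every integer $D\ge0$, the function $v(x(y))$ is uniformly within $4^{-D}\exp(Cr^2/k)$ of a polynomial of degree at most $D$.*

**Lemma 2.4** (Proof in Appendix C.3). *Consider any Gaussian BNN with budget $\kappa$. Let $|S|=k$, $n\ge4k$ and $1\le r\le c\sqrt k$. There is a swap cube with $S\subseteq T$ and $i_1,\dots,i_r\in S$ such that, for every integer $D\ge0$, the function $v(x(y))$ is uniformly within $3\cdot4^{-D}$ of a polynomial of degree at most $2D$.*

In both cases, $r$ swaps move the standardized mean of the first layer by $O(r/\sqrt k)$. In a mean-field BNN, they move the standardized covariance by only $O(r/k)$. With correlations, the corresponding bound is $O(r/\sqrt k)$, so the cube must be smaller.

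### 2.3. Complex concepts must be weak

We use the following known result on approximate degree.

**Fact 2.5** (Nisan & Szegedy, 1994; Buhrman et al., 1999; see also de Wolf, 2008). *For $0<\varepsilon\le1/3$, the least degree of a real polynomial within $\varepsilon$ of $\mathbf 1[y=0]$ on $\{0,1\}^r$ is*

$$
\Theta\big(\min\{r,\sqrt{r\log(1/\varepsilon)}\}\big),
$$

*with absolute constants. By symmetrization, it is attained by a polynomial in $y_1+\dots+y_r$.*

**Theorem 2.6** (Proof in Appendix C.4). *Let $k\ge k_0$ and $n\ge4k$. Suppose that a BNN with budget $\kappa$ encodes a concept of order $k$ with strength $|U|$ and tolerance $\varepsilon$.*

*(a) If the BNN is mean-field and $\lambda\le k$, then $|U|\le\exp(-c(k\lambda^2)^{1/3})$.*

*(b) For any covariance, if $\lambda\le\sqrt k$, then $|U|\le\exp(-c(k\lambda^2)^{1/4})$.*

**Understanding the exponents.** For fixed $\varepsilon$, the concept needs degree about $\sqrt r$ on a cube of dimension $r$. Lemma 2.3 gives a small error once the degree is a large multiple of $r^2/k$. These two quantities meet at $r\asymp k^{2/3}$, where the degree is $k^{1/3}$. Lemma 2.4 stops at $r\asymp k^{1/2}$, where the degree is $k^{1/4}$.

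The mean-field bound also applies to a concept that is one of many.

**Theorem 2.7** (Proof in Appendix C.5). *Let $k\ge k_0$ and $n\ge4k$. Suppose that a mean-field BNN with budget $\kappa$ satisfies*

$$
\Big|v(x_T)-\sum_{R\in\Omega}U_R\,\mathbf 1[R\subseteq T]\Big|\le\delta\qquad\text{for all }T\subseteq N.
$$

*Call $R$ large if $|R|>ck^{1/3}$, and assume that $\Omega$ has at most $n/4$ large members. Let $S\in\Omega$ have order $k$, and suppose that $h\le k/4$ large members are proper subsets of $S$. Then*

$$
|U_S|\le3\cdot2^h\big(\delta+\exp(-ck^{1/3})\big).
$$

The concepts that are not large may have any number and any strengths. In particular, when $h=0$, the strength of $S$ is at most three times the residual, up to a stretched-exponential term.

An exponential bound does hold under a much stronger requirement on the raw dividends.

**Proposition 2.8** (Proof in Appendix C.6). *Let $k\ge k_0$ and $n\ge4k$. If a mean-field BNN with budget $\kappa$ satisfies $\sum_{R\ne\emptyset,S}|I(R)|\le|I(S)|/2$, then $|I(S)|\le e^{-ck}$.*

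The examples below therefore rely on measuring the residual on outputs, as in (2).

## 3. Constructions that attain both rates

**Theorem 3.1** (Proof in Appendix C.7). *There are absolute constants $\kappa_0$, $C$ and $k_0$ with the following property. Let $k\ge k_0$, $0<\varepsilon\le1/6$ and $n\ge2k\lambda^2$, and let $S$ have order $k$.*

*(a) If $\lambda\le k$, some mean-field BNN with budget $\kappa_0$ encodes $S$ with tolerance $\varepsilon$ and strength at least $\exp(-C(k\lambda^2)^{1/3})$.*

*(b) If $\lambda\le\sqrt k$, some BNN with budget $\kappa_0$ and diagonal-plus-rank-one covariance encodes $S$ with tolerance $\varepsilon$ and strength at least $\exp(-C(k\lambda^2)^{1/4})$.*

*Both are fully connected ReLU networks with bounded hidden width and a sigmoid output.*

Together, Theorems 2.6 and 3.1 give the table in Section 1 for every fixed $\kappa\ge\kappa_0$.

**Two neurons cancel noise of unknown size.** The first layer has two neurons, each of which counts the unmasked variables of $S$. Their noise can be of order $\sqrt k$ counts, and its variance depends on how many other variables are masked. We treat the two outputs as one complex number. The noise is then rotation invariant, so it averages out of any complex polynomial, whatever its variance. The later layers evaluate a polynomial that detects a full count. They must scale it down to fit into a probability, and this determines the strength.

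**A shared factor trades probability for signal.** In part (b), the signal weights share a standard Gaussian factor $g$, which also enters two biases of the second layer. The network responds only when $g$ is near a large value $u$. This costs a factor of about $e^{-u^2/2}$ in strength, but acts as if $k$ were $k/u^2$. Balancing $u^2$ against $(k\lambda^2/u^2)^{1/3}$ gives $u^2=(k\lambda^2)^{1/4}$.

## 4. Conclusion and discussion

Under a KL budget proportional to the number of variables, the tendency identified by Ren et al. (2023) holds for all widths, depths and activations. Its optimal exponent is $1/3$ for mean-field Gaussians and $1/4$ for arbitrary Gaussians.

The results have three limits. They are asymptotic in $k$, and we have not optimized the constants. They concern binary masked samples and a budget linear in $n$. Finally, while the upper bounds cover trained networks within the budget, we do not claim that training selects our examples. The examples show that a proof of faster decay must use something beyond the Gaussian family and its KL divergence, such as the data, the optimizer or a restricted architecture.

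## A. Discussion on literature in concepts and representation capacities of BNNs

The question studied here comes from Ren et al. (2023). Ren et al. (2024) developed its regression picture to describe training dynamics. Both works model learning as linear regression on noisy concept activations, whereas our bounds concern the predictive distribution (1).

Foong et al. (2020) proved that mean-field BNNs with two hidden layers can approximate any continuous predictive mean and variance. Farquhar et al. (2020) argued that depth can substitute for correlated weights. These expressiveness results put no limit on the KL divergence. Our theorems show that the substitution fails when it is $O(n)$.

Coker et al. (2022) did bound predictions in terms of the KL divergence. Their bounds concern odd activations and large width, and do not distinguish orders of interaction. Vaintrob & Hänni (2026) characterized which Boolean targets have polynomial prior cost. There, "mean-field" refers to a width scaling, and the posterior is not restricted to be Gaussian.

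## B. Discussion on literature in polynomial methods under noise

The closest mathematical precedent is population recovery. Estimating the probability of one $k$-bit string under independent bit flips takes $\exp(\Theta(k^{1/3}\log^{2/3}(1/\varepsilon)))$ samples (De et al., 2017; Polyanskiy et al., 2017). Our mean-field rate has the same form, and the idea of balancing polynomial degree against noise comes from that work.

In population recovery, the noise channel is given and acts on each bit separately. Here the network chooses its own channel, in any dimension, subject only to a KL constraint. Lemmas 2.3 and 2.4 control all such choices, and Theorem 3.1(b) shows that correlated choices beat the population-recovery exponent.

Lemma 2.2 is a version, allowing changes of covariance, of the moment-comparison estimates used for Gaussian mixtures (e.g., Wu & Yang, 2020). Removing Gaussian bias by adding imaginary noise goes back to Stefanski (1989). Our multiplication networks are those of Yarotsky (2017), in the form given by Elbrächter et al. (2021).

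## C. Proof of Theorems

We use four elementary inequalities for $s>0$:

$$
-\log s\le1+\psi(s),\qquad |s-1|\le\sqrt{2\psi(s)}+2\psi(s), \tag{3}
$$

$$
(s-2)_+\le2\psi(s),\qquad (s-1)^2\le4\psi(s)\ \text{ if }s\le2. \tag{4}
$$

The first is immediate. The third follows from the tangent to $\psi$ at $2$. The other two follow from $\psi(s)\ge(s-1)^2/(2\max\{1,s\})$.

### C.1. Proof of Lemma 2.2

Fix $(a,H)$ and choose orthonormal coordinates in which $H=\operatorname{diag}(h_\nu)$. For complex $\alpha,s$ with $\operatorname{Re}s>0$, let

$$
\varphi_{\alpha,s}(z)=(2\pi s)^{-1/2}\exp\big(-(z-\alpha)^2/(2s)\big).
$$

Completing the square in $\operatorname{Re}[(z-\alpha)^2/s]$ gives

$$
\int_{\mathbb R}|\varphi_{\alpha,s}|
=\Big(\frac{|s|}{\operatorname{Re}s}\Big)^{1/2}\exp\frac{(\operatorname{Im}\alpha)^2}{2\operatorname{Re}s}
\le\exp\Big(\frac{(\operatorname{Im}s)^2}{4(\operatorname{Re}s)^2}+\frac{(\operatorname{Im}\alpha)^2}{2\operatorname{Re}s}\Big).
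$$

Define

$$
F(\omega)=\int f(z)\prod_\nu\varphi_{\omega a_\nu,\,1+\omega h_\nu}(z_\nu)\,dz .
$$

This function is holomorphic for $|\omega|<8$ and equals $\Phi(\omega a,\omega H)$ for real $\omega$. Since $\Phi$ is smooth near $(0,0)$, the coefficient of $\omega^j$ in $F$ is the homogeneous Taylor term of $\Phi$ of degree $j$, evaluated at $(a,H)$.

For $|\omega|\le4$ we have $\operatorname{Re}(1+\omega h_\nu)\ge1/2$, and so

$$
|F(\omega)|\le\exp(16\|H\|_F^2+16\|a\|^2)\le e^{1/4}\exp(16\|a\|^2).
$$

Apply Cauchy's estimates on this disc. The claim follows because $\sum_{j>D}4^{-j}=4^{-D}/3$ and $e^{1/4}<3$. ∎

### C.2. Proof of Lemma 2.3

Let $\mu_i,s_i\in\mathbb R^m$ be the means and variances of the weights leaving input $i$. Call $i$ costly if

$$
\|\mu_i\|^2+\sum_\nu\psi(s_{\nu i})>8\kappa n/k .
$$

By (1), at most $k/4$ variables are costly. By (3) and $n\ge k$, every other variable satisfies

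$$
\|\mu_i\|\le C\sqrt{n/k},\qquad\|s_i-\mathbf 1\|\le Cn/k .
$$

Let $V$ be the diagonal covariance of $z$ on the input $x_T$. The AM–GM inequality and (3) give, for every neuron $\nu$,

$$
V_{\nu\nu}\ge\sum_{i\in T}s_{\nu i}\ge|T|\exp(-1-2\kappa n/|T|)\ge\tfrac n2e^{-1-4\kappa}.
$$

Standardize $z$ by its mean and covariance on $x_T$. On the input $x(y)$, the standardized vector has law $\mathcal N(a,I+H)$, where

$$
a=V^{-1/2}\sum_ly_l(\mu_{j_l}-\mu_{i_l}),\qquad
H=V^{-1}\sum_ly_l\operatorname{diag}(s_{j_l}-s_{i_l}).
$$

Hence $\|a\|\le Cr/\sqrt k$. Also $\|H\|_F\le Cr/k\le1/8$ when $r\le ck$.

The remaining parameters are independent of $z$. Averaging over them writes $v(x(y))$ as $\Phi(a,H)$ for one fixed function $f$ with values in $[0,1]$. Since $a$ and $H$ are linear in $y$, Lemma 2.2 completes the proof. ∎

### C.3. Proof of Lemma 2.4

Append a constant $1$ to each input. In this proof, $W\in\mathbb R^m\otimes\mathbb R^{n+1}$ denotes the first layer with its biases, and $\theta$ denotes all other parameters. Put $K=\kappa n$.

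**Step 1. Separating the independent noise.** Write $\theta$ as an invertible affine function of a standard Gaussian vector $\zeta_1$. Given $\zeta_1$, the law of $W$ is $\mathcal N(M+G_1(\zeta_1),\Sigma')$, with $G_1$ linear and $\Sigma'$ constant. The chain rule for the KL divergence gives

$$
\|M\|_F^2+\mathbb E\|G_1(\zeta_1)\|_F^2+\operatorname{tr}\psi(\Sigma')\le2K .
$$

Obtain $\Gamma$ from $\Sigma'$ by replacing each eigenvalue $s$ by $\min\{s,2\}$. Represent the excess covariance $\Sigma'-\Gamma$ by further independent standard Gaussians, and append them to $\zeta_1$ to form $\zeta$. We may then write

$$
W=M+G(\zeta)+W^\circ,
$$

where $G$ is linear, $\theta$ is a function of $\zeta$, and $W^\circ\sim\mathcal N(0,\Gamma)$ is independent of $\zeta$. With $\Delta=\Gamma-I$, the inequalities (4) give

$$
\|M\|_F^2+\mathbb E\|G(\zeta)\|_F^2\le4K,\qquad\operatorname{tr}\psi(\Gamma)\le2K,\qquad\|\Delta\|_F^2\le8K. \tag{5}
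$$

For a matrix $B$ on $\mathbb R^m\otimes\mathbb R^{n+1}$, write $B[x,x']=(I\otimes x)^\top B\,(I\otimes x')$. Thus $W^\circ x$ has covariance $\Gamma[x,x]$.

**Step 2. Finding a sample that is noisy in every direction.** Correlations can cancel the noise on a particular sample, so the base of the cube has to be chosen.

Fix a set $S'$ of $k$ variables disjoint from $S$. Let $\ell\in(n/4,n/2]$ be a power of two, and fix a block of $\ell$ variables outside $S\cup S'$. Let $h_1,\dots,h_{\ell-1}$ be the nonconstant rows of the Sylvester–Hadamard matrix of order $\ell$. Define $x^\nu$ to be $(\mathbf 1+h_\nu)/2$ on the block, $1$ on $S$ and on the bias coordinate, and $0$ elsewhere. Then

$$
\langle x^\nu,x^{\nu'}\rangle=\tfrac\ell4\mathbf 1[\nu=\nu']+\tfrac\ell4+k+1 .
$$

Let $\gamma_\nu$ be the least eigenvalue of $\Gamma[x^\nu,x^\nu]$, with unit eigenvector $u_\nu$. Let $F$ have columns $u_\nu\otimes x^\nu$. Then $F^\top F$ is $(\ell/4)I$ plus a positive multiple of the Gram matrix of the $u_\nu$. Hence $F^\top F\succeq(\ell/4)I$.

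Let the columns of $O$ be an orthonormal basis of the range of $F$. By eigenvalue interlacing, $\det(O^\top\Gamma O)$ is at least the product of the $\ell-1$ smallest eigenvalues of $\Gamma$. By (3) and (5), this product is at least $e^{-(\ell-1)-2K}$. Hadamard's determinant inequality now gives

$$
\prod_\nu\gamma_\nu\ge\det(F^\top\Gamma F)=\det(F^\top F)\det(O^\top\Gamma O)\ge(\ell/4)^{\ell-1}e^{-(\ell-1)-2K}.
$$

Since $\ell-1\ge n/8$, one of the samples $x^\nu$, which we call $x^0$, satisfies

$$
V:=\Gamma[x^0,x^0]\succeq\tfrac n{16}e^{-1-16\kappa}I. \tag{6}
$$

**Step 3. Choosing the swaps.** Match $S$ with $S'$, and let $d_l=e_{j_l}-e_{i_l}$ be the $k$ swap directions. They are orthogonal and have squared norm $2$. Bessel's inequality and (5) give

$$
\sum_l\big(\|Md_l\|^2+\mathbb E\|G(\zeta)d_l\|^2\big)\le8K,\qquad
\sum_l\|\Delta[x^0,d_l]\|_F^2\le16(n+1)K .
$$

So at least $k/2$ indices satisfy both

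$$
\|Md_l\|^2+\mathbb E\|G(\zeta)d_l\|^2\le Cn/k,\qquad\|\Delta[x^0,d_l]\|_F\le Cn/\sqrt k. \tag{7}
$$

Keep $r$ of these indices. Put $d=\sum_ly_ld_l$, so that $x(y)=x^0+d$.

**Step 4. Applying Lemma 2.2.** Define

$$
Z=V^{-1/2}\big(z-Mx^0-G(\zeta)x^0\big).
$$

The pair $(Z,\zeta)$ determines $(z,\theta)$ through a map that does not depend on $y$. Hence the class probability is a fixed $[0,1]$-valued function of $(Z,\zeta)$.

On the input $x(y)$ we have $Z=a+J\zeta+V^{-1/2}W^\circ x(y)$, where $a=V^{-1/2}Md$ and $J\zeta=V^{-1/2}G(\zeta)d$. Since $\|x(y)\|=\|x^0\|$, the last term of $Z$ has covariance $I+E$, where

$$
E=V^{-1/2}\big(\Delta[x^0,d]+\Delta[d,x^0]+\Delta[d,d]\big)V^{-1/2}.
$$

Thus $(Z,\zeta)$ is Gaussian with mean $(a,0)$ and covariance $I+H$, where

$$
H=\begin{pmatrix}E+JJ^\top&J\\J^\top&0\end{pmatrix}.
$$

By (5), $\|\Delta[d,d]\|_F\le\|d\|^2\|\Delta\|_F\le Cr\sqrt n$. Together with (6) and (7), this shows that $\|a\|$, $\|J\|_F$ and $\|E\|_F$ are all at most $Cr/\sqrt k$. For $r\le c\sqrt k$ we obtain $\|a\|\le1/4$ and $\|H\|_F\le1/8$.

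Finally, $a$ and $H$ are polynomials of degree at most two in $y$. Lemma 2.2 gives a polynomial of degree at most $2D$ with error at most $e\cdot4^{-D}$. ∎

### C.4. Proof of Theorem 2.6

Put $L=(k\lambda^2)^{1/3}$ in case (a) and $L=(k\lambda^2)^{1/4}$ in case (b). In both cases, the assumption on $\lambda$ says that $\lambda\le L$. For a small constant $\gamma>0$, set

$$
r=\lfloor\gamma L^2/\lambda\rfloor .
$$

In case (a), $r\le\gamma k$ and $r^2/k\le\gamma^2L$. Choose non-costly variables $i_1,\dots,i_r\in S$ and $j_1,\dots,j_r\notin S$, and let $T=N\setminus\{j_1,\dots,j_r\}$. In case (b), $r\le\gamma\sqrt k$, and we use the cube of Lemma 2.4. On either cube, the concept $S$ is active exactly when $y=0$.

For large $k$ we have $r\ge\gamma L^2/(2\lambda)\ge\gamma L/2$. Also $2\varepsilon\le1/3$ and $\log(1/(2\varepsilon))\ge\lambda/2$. By Fact 2.5, a polynomial within $2\varepsilon$ of $\mathbf 1[y=0]$ has degree at least $c_1\gamma L$, where $c_1>0$ is absolute.

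Apply Lemma 2.3 or Lemma 2.4 with the largest $D$ such that $2D<c_1\gamma L$. This gives a polynomial $P$ of degree less than $c_1\gamma L$ that approximates $v(x(y))$ with error

$$
\eta\le12\cdot2^{-c_1\gamma L}e^{C\gamma^2L}\le12e^{-c_2L}.
$$

Here we have fixed $\gamma$ small enough, and $c_2\in(0,1)$. If $\eta\le\varepsilon|U|$ and $U\ne0$, then $(P-b)/U$ is within $2\varepsilon$ of $\mathbf 1[y=0]$, which is impossible. Therefore

$$
|U|\le12\exp(\lambda-c_2L).
$$

If $\lambda\le c_2L/2$, this proves the theorem, because $L\ge k^{1/4}$ is large.

Otherwise $\lambda\ge c\sqrt k$. Put $\lambda'=(c_2/2)^3\lambda$, which is at least $\log6$ for large $k$. The BNN also satisfies (2) with the larger tolerance $e^{-\lambda'}$. The corresponding value $L'$ satisfies $L'\ge cL$ and $\lambda'\le c_2L'/2$, so the previous case applies. ∎

### C.5. Proof of Theorem 2.7

For each large $R\in\Omega$ with $R\not\subseteq S$, choose a variable in $R\setminus S$, and let $F$ be the set of these variables. For each large $R\in\Omega$ with $R\subsetneq S$, choose a variable in $S\setminus R$, and let $B$ be the set of these. Then $|F|\le n/4$ and $|B|\le h$.

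Put $r=\lfloor\gamma k^{2/3}\rfloor$ for a small constant $\gamma$. There are at least $k/2$ non-costly variables in each of $S\setminus B$ and $N\setminus(S\cup F)$. Choose $i_1,\dots,i_r$ from the first group and $j_1,\dots,j_r$ from the second.

For $A\subseteq B$, let $x_A(y)$ be the swap cube with these pairs and base set $N\setminus(F\cup A\cup\{j_1,\dots,j_r\})$. Each base set has at least $n/2$ elements. Consider

$$
\Psi(y)=\sum_{A\subseteq B}(-1)^{|A|}v(x_A(y)).
$$

The concepts in $\Omega$ contribute to $\Psi$ as follows.

- A large $R\not\subseteq S$ is never active, because it meets $F$.
- A large $R\subsetneq S$ cancels, because its activation ignores some variable of $B$.
- The concept $S$ contributes $U_S\mathbf 1[y=0]$.
- The other concepts contribute a polynomial of degree at most $ck^{1/3}$.

The residual contributes at most $2^h\delta$ in absolute value.

Let $D$ be one less than the degree needed to approximate $\mathbf 1[y=0]$ within $1/3$. By Fact 2.5, $D=\Theta(\sqrt\gamma\,k^{1/3})$. Take $\gamma$ small, and then $c$ small. Then $ck^{1/3}\le D$, and Lemma 2.3 puts $\Psi$ within $2^h\exp(-ck^{1/3})$ of a polynomial of degree at most $D$.

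Hence $U_S\mathbf 1[y=0]$ is within $2^h(\delta+\exp(-ck^{1/3}))$ of a polynomial of degree at most $D$. By the choice of $D$, this distance is at least $|U_S|/3$. ∎

### C.6. Proof of Proposition 2.8

Choose a cube as in case (a) of Appendix C.4, now with $r=\lfloor\gamma k\rfloor$. On this cube, the activation of each concept is zero or a product of factors $y_l$ and $1-y_l$. Its sum against $(-1)^{y_1+\dots+y_r}$ therefore lies in $\{0,\pm1\}$. This sum is $1$ for $S$ and $0$ for $\emptyset$. It also vanishes for every polynomial of degree less than $r$. Lemma 2.3 with $D=r-1$ gives

$$
\tfrac12|I(S)|\le\Big|\sum_y(-1)^{y_1+\dots+y_r}v(x(y))\Big|\le2^r\,4^{1-r}e^{C\gamma r}.
$$

Taking $\gamma$ small proves the claim. ∎

### C.7. Proof of Theorem 3.1

All constants in this proof are absolute. In case (a), set $L=(k\lambda^2)^{1/3}$, $u=1$ and $g\equiv1$. In case (b), set $L=(k\lambda^2)^{1/4}$, $u=\sqrt L$ and $g\sim\mathcal N(0,1)$. Let $r=\lceil L^2/(4\lambda)\rceil$. In both cases,

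$$
\lambda\le L,\qquad\sqrt k/4\le r\le k/2,\qquad r\lambda\le2L^2,\qquad u^2r^2/k\ge L/16. \tag{8}
$$

**Step 1. The polynomial.** By Fact 2.5 and (8), there is a real polynomial $Q$ of degree $d=O(L)$, with $1\le d\le r$, such that

$$
|Q(t)-\mathbf 1[t=0]|\le\varepsilon/4\qquad\text{for }t=0,1,\dots,r .
$$

Interpolate $Q$ at the points $j\lfloor r/d\rfloor$ for $0\le j\le d$. Their spacing is at least $r/(2d)$. For complex $t$ with $|t|\le5r$, Lagrange's formula gives

$$
|Q(t)|\le\frac{25}{24}\sum_{j=0}^d\frac{(12d)^d}{j!\,(d-j)!}\le\frac{25}{24}(24e)^d\le70^d .
$$

Let $D=\max\{d,\lceil L\rceil+2\}=O(L)$, and define

$$
P(w)=w^DQ(r(1-w)),\qquad\Lambda=600^D,\qquad\rho=1/600 .
$$

Then $\Lambda\ge D^4\ge k$ and $\Lambda\ge16/\varepsilon$. For $|w|\le4$ we have $|P(w)|\le(70|w|)^D$. In particular,

$$
|P(w)|\le e^{-D}\le\varepsilon/4\qquad\text{for }|w|\le3\rho. \tag{9}
$$

Write $P(w)=\Lambda\sum_{j\le2D}c_jw^j$. Cauchy's estimates in the disc of radius $4$ give

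$$
\sum_j|c_j|2^j\le1,\qquad|P(w)|\le\Lambda\ \text{ and }\ |P'(w)|\le\Lambda\ \text{ for }|w|\le2. \tag{10}
$$

**Step 2. The first layer and the ideal output.** Let $A\ge1$ be a constant fixed below, and put $\beta=Au\sqrt{n/k}$. The first layer has two neurons. Give them independent standard Gaussian weights and biases, and add $Ag\sqrt{n/k}$ to every weight leaving a variable of $S$.

On the input $x_T$, with $t=|S\setminus T|$, the two activations are

$$
h_j=\big((g/u)\,\beta(k-t)+\xi_j\big)_+,\qquad j=1,2 .
$$

Here $\xi_1,\xi_2\sim\mathcal N(0,|T|+1)$ are independent of each other and of $g$.

Let $\Pi$ be the projection of $\mathbb C$ onto the rectangle $0\le\operatorname{Re}w\le3/2$, $|\operatorname{Im}w|\le1/2$. Define

$$
w=\Pi\Big(1-\frac kr+\frac{h_1+\mathrm ih_2}{(1+\mathrm i)\beta r}\Big),\qquad
\chi=\big(\Lambda^{-3}-|g-u|\big)_+,\qquad
f=4\Lambda^{-2}\chi\operatorname{Re}P(w).
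$$

The later layers will approximate the logit $f$. The strength will be

$$
U=\Lambda^{-2}\,\mathbb E\chi\ge\Lambda^{-9}=e^{-O(L)}. \tag{11}
$$

Indeed, $\mathbb E\chi=\Lambda^{-3}$ in case (a). In case (b), $\mathbb E\chi\ge\Lambda^{-6}e^{-(u+1)^2/2}/\sqrt{2\pi}\ge\Lambda^{-7}$.

The complex noise $\zeta=(\xi_1+\mathrm i\xi_2)/((1+\mathrm i)\beta r)$ is rotation invariant. By (8),

$$
\Pr(|\zeta|>\rho)=\exp\Big(-\frac{\rho^2\beta^2r^2}{|T|+1}\Big)\le\exp(-\rho^2A^2L/32)\le\Lambda^{-11}, \tag{12}
$$

where we fix $A$ large enough for the last inequality.

**Step 3. The noise averages out.** Let $w^\circ$ be the value of $w$ with $g$ replaced by $u$. It depends only on $\xi_1,\xi_2$. We claim that

$$
\Big|\mathbb E\big[\operatorname{Re}P(w^\circ)\,\mathbf 1[|\zeta|\le\rho]\big]-\mathbf 1[t=0]\Big|\le\varepsilon/4+2\Lambda^{-11}. \tag{13}
$$

Suppose first that $t\le(1-\rho)r$. If $|\zeta|\le\rho$, then $|\xi_j|\le\beta r\le\beta(k-t)$, so neither ReLU truncates. The point $1-t/r+\zeta$ lies in the rectangle, so it equals $w^\circ$. By the mean value property of $P$ on circles, the expectation in (13) is

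$$
(1-t/r)^DQ(t)\,\Pr(|\zeta|\le\rho).
$$

The choice of $Q$ and (12) give the claim.

Suppose next that $t>(1-\rho)r$. Since $\beta(k-t)\ge0$, we have $|h_j-\beta(k-t)|\le|\xi_j|$ when $g=u$. If $|\zeta|\le\rho$, the argument of $\Pi$ is therefore within $\rho$ of the real number $1-t/r<\rho$. Hence $|w^\circ|\le3\rho$, and (9) gives the claim.

**Step 4. Computing $f$ with noisy weights.** We use Proposition III.3 of Elbrächter et al. (2021). It states that for $0<\alpha<1/2$, multiplication on $[-3,3]^2$ is approximated within $\alpha$ by a ReLU network of width at most $5$, depth $O(\log(1/\alpha))$ and parameters bounded by $1$. Set $\alpha=\Lambda^{-14}$. Signed values are passed between layers as differences of two ReLUs.

A front end of constant size computes $w$ and $\chi$ exactly from $h_1,h_2$. It obtains $|g-u|$ from two neurons with biases $\pm(g-u)$. Apart from these two occurrences of $g$, its parameters are $O(\sqrt k)$, by (8).

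Next, start from $Y=0$ and apply Horner's steps $Y\leftarrow Yw+c_j$ for $j=2D,\dots,0$. Then output $4\Lambda^{-1}\chi\operatorname{Re}Y=f$. By (10), the exact state $(Y,w,\chi)$ stays in $[-2,2]^5$. Each of these $2D+2$ steps is $12$-Lipschitz on $[-3,3]^5$ in the maximum norm. Each is approximated there within $\alpha$ by a block of bounded width, bounded parameters and depth $O(D)$. The blocks have $O(D^2)$ parameters in total, zeros included.

Add independent Gaussian noise to all these parameters. Use standard deviation $(n\Lambda)^{-C_1}$ in the front end and $\Lambda^{-C_1}$ in the blocks. Let $\mathcal E$ be the event that $|\zeta|\le\rho$, $|g|\le\Lambda$, and each added noise is at most $\Lambda$ standard deviations. By (12) and a union bound, $\Pr(\mathcal E^c)\le2\Lambda^{-11}$ for large $k$.

On $\mathcal E$, the inputs and parameters of the front end are $O(\Lambda n^2)$. Since it has constant size, its error is at most $\alpha$ if $C_1$ is large. In a block, each layer increases the bounds on the activations and on their perturbation by at most a constant factor. So the noise changes the block's output by at most $e^{O(D)}\Lambda^{1-C_1}$, which is also at most $\alpha$ if $C_1$ is large.

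The accumulated errors thus satisfy $e_0\le\alpha$ and $e_{j+1}\le12e_j+2\alpha$. By induction they stay below $3\cdot12^{2D+2}\alpha\le\Lambda^{-11}$, and the computed state stays in $[-3,3]^5$. Hence the actual logit $\tilde f$ satisfies

$$
|\tilde f-f|\le\Lambda^{-11}\qquad\text{on }\mathcal E. \tag{14}
$$

**Step 5. The tolerance.** Put

$$
X=\Lambda^{-2}\chi\operatorname{Re}P(w^\circ)\,\mathbf 1[|\zeta|\le\rho].
$$

If $\chi>0$, then $|w-w^\circ|\le\Lambda^{-3}k\le\Lambda^{-2}$, and (10) gives $|P(w)-P(w^\circ)|\le\Lambda^{-1}$. Also $|f|\le4\chi/\Lambda$ and $|\operatorname{sigmoid}(f)-1/2-f/4|\le|f|^3/48$. Together with (14), these give

$$
|\operatorname{sigmoid}(\tilde f)-\tfrac12-X|\le3\Lambda^{-3}\chi+\Lambda^{-11}\qquad\text{on }\mathcal E .
$$

Off $\mathcal E$, the left side is at most $1$. Take expectations, using (11), (13) and the independence of $\chi$ from $(\xi_1,\xi_2)$. For every $T$,

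$$
\big|v(x_T)-\tfrac12-U\,\mathbf 1[S\subseteq T]\big|
\le U\big(\tfrac\varepsilon4+2\Lambda^{-11}+3\Lambda^{-1}\big)+3\Lambda^{-11}
\le U\big(\tfrac\varepsilon4+8\Lambda^{-1}\big)\le\varepsilon U .
$$

**Step 6. The budget.** The parameter vector is $W_0+gW_1$ plus independent noise with a diagonal covariance $\Sigma_0$. Here $W_0$ and $W_1$ are deterministic, and $\|W_1\|^2=2A^2n+2$. Its law is $\mathcal N(W_0+W_1,\Sigma_0)$ in case (a) and $\mathcal N(W_0,\Sigma_0+W_1W_1^\top)$ in case (b).

Adding $W_1W_1^\top$ does not decrease the determinant. So in both cases, (1) gives

$$
\mathrm{KL}\le\|W_0\|^2+\|W_1\|^2+\tfrac12\operatorname{tr}\psi(\Sigma_0).
$$

The independent noise in the first layer has variance $1$ and contributes nothing. The front end contributes $O(k+\log n+D)$. The blocks have $O(D^2)$ parameters, each contributing $O(D)$. Since $D^3=O(L^3)=O(k\lambda^2)=O(n)$, the total is at most $\kappa_0n$. ∎
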